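# Sharp Thresholds for the Redundancy and Recovery of a Random Partition from Many Patterns

Claude

*Autonomous unpublished manuscript*

**Abstract:** A partition of an integer $c$ defines a memoryless source whose probabilities are its summands divided by $c$. We draw the partition uniformly among those with summands at most $d$, and observe the patterns of $T$ independent messages of length $n$, each formed with its own dictionary. Let $d=c^{\alpha+o(1)}$ and $n=c^{\beta+o(1)}$, with $0<\alpha<1/2$ and $|\beta-1|<\alpha$. We show that exact recovery of the partition has a sharp threshold at
$$\ln T\sim(8\pi\sigma\ln k)^{1/2}\big(\ln(k\sqrt\sigma)\big)^{1/4},\qquad \sigma=\sqrt{cd/n},\quad k=c/d^2 .$$
When $\ln T$ is a fixed fraction $\tau$ of this value, the Bayes redundancy of the patterns is asymptotically a fraction $2\tau^2-\tau^4$ of the entropy of the prior. We also determine the polynomial order of $\ln T$ for shorter messages and for unrestricted partitions. For instance, $\exp(c^{1/8+o(1)})$ patterns of length $c$ are necessary and sufficient to recover a uniform partition of $c$. The lower bounds hold for all estimators.

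**Keywords:** universal coding; pattern; integer partition; trace reconstruction

## 1. Introduction

### 1.1. Universal Coding and Patterns

Suppose that data come from a source whose parameter $W$ is random. The least average redundancy of a code for these data is the *Bayes redundancy*, and it equals the mutual information between $W$ and the data. Its supremum over priors is the *maximin redundancy*. We measure these quantities in nats.

Memoryless sources on an infinite alphabet admit no universal code [2]. This led to the study of *patterns* [3,4], in which symbols are renamed $1,2,\dots$ in order of first appearance. Thus "banana" has pattern $123232$. The *profile* of a pattern records how many symbols occur once, twice, and so on. For memoryless sources it is a sufficient statistic.

After the bounds of Orlitsky, Santhanam and Zhang [4], Shamir [5] and Garivier [1], Acharya et al. [6,7] showed that the maximin redundancy of one pattern of length $n$ is $n^{1/3}$ up to logarithmic factors.

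### 1.2. Partitions as Sources

Let $\Theta=\Theta_c^d$ be the set of partitions of $c$ with summands at most $d$. We write $\varphi_j(\theta)$ for the number of summands of $\theta$ equal to $j$, and call it the *multiplicity* of size $j$. The source attached to $\theta$ emits symbol $i$ with probability $\theta_i/c$.

Garivier's bound rests on a reconstruction argument. He multiplies the sorted symbol counts by $c/n$ and rounds them. The result differs from $\theta$ with probability at most
$$2c\exp\Big(-\frac{n}{8c(d+1/6)}\Big).\tag{1}$$
He takes $d$ of order $\sqrt c$, but the computation is valid for every $d$. Hence, when $n$ is much larger than $cd\ln c$, one pattern identifies the source, and the Bayes redundancy of the uniform prior is close to $\ln|\Theta|$.

### 1.3. Several Messages

When $n$ is much smaller than $cd$, the sampling error on a large summand covers many integers and rounding fails. One may try to compensate by observing more messages. If each has its own dictionary, however, symbols cannot be matched across messages, and their counts cannot be added. This is the case when texts are enciphered with independent substitutions, or when surveys report only anonymous counts.

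Let $W$ be uniform on $\Theta$. Given $W$, let $\boldsymbol\Psi$ consist of $T$ independent patterns of length $n$ from source $W$. We study the Bayes redundancy
$$R=I(W;\boldsymbol\Psi)$$
and the number of patterns needed to recover $W$.

## 2. Theorems

Throughout, $c\to\infty$, $d=c^{\alpha+o(1)}\le c$ and $n=c^{\beta+o(1)}$, where $0<\alpha\le1$ and $\beta>0$ are fixed. Put
$$a=\min(\alpha,\tfrac12),\qquad D=\min(d,\sqrt c),\qquad k=\frac c{D^2},\qquad \sigma=\sqrt{\frac{cD}n},\qquad \Lambda=\ln(k\sqrt\sigma).$$
Most of the mass of $W$ lies in summands of order $D$. These sizes have multiplicities of order $k$, and are observed with an error of order $\sigma$.

We say that recovery *succeeds* if some estimator is correct with probability tending to $1$. We say that it *fails* if the best probability of being correct tends to $0$.

**Theorem 1.** *Let $\alpha<1/2$ and $|\beta-1|<\alpha$. Define*
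$$L^*=(8\pi\sigma\ln k)^{1/2}\Lambda^{1/4},$$
*and suppose that $\ln T/L^*\to\tau\in(0,\infty)$.*

*(a) We have $\ln|\Theta|\sim d\ln k$ and*
$$\frac{R}{\ln|\Theta|}\longrightarrow\begin{cases}2\tau^2-\tau^4&\text{if }\tau\le1,\\ 1&\text{if }\tau\ge1.\end{cases}$$

*(b) For fixed $0<u\le1$, recovery of $(\varphi_j(W))_{j\le ud}$ succeeds if $u<\tau^4$ and fails if $u>\tau^4$. In particular, recovery of $W$ succeeds if $\tau>1$ and fails if $\tau<1$.*

The second theorem is less precise but has a wider range. It includes the prior of [1] and, for $d=c$, the uniform distribution on all partitions of $c$.

**Theorem 2.** *Let $0<\alpha\le1$ and $\gamma=\min\{a/2,\ (1+a-\beta)/4\}$.*

*(a) If $\beta<a/2$, recovery of $W$ fails, however large $T$ is.*

*(b) If $a/2<\beta<1+a$, then for every $\varepsilon>0$, recovery of $W$ succeeds when $\ln T\ge c^{\gamma+\varepsilon}$ and fails when $\ln T\le c^{\gamma-\varepsilon}$.*

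For $\beta>1+a$ one pattern suffices, by (1) and the bound on the largest summand in Section 3.1. For a uniform partition of $c$ we obtain the following picture.

| Length $n=c^{\beta+o(1)}$ | Number of patterns needed |
|---|---|
| $\beta<1/4$ | no number suffices |
| $1/4<\beta\le1/2$ | $\exp(c^{1/4+o(1)})$ |
| $1/2\le\beta<3/2$ | $\exp(c^{(3-2\beta)/8+o(1)})$ |
| $\beta>3/2$ | one |

The obvious way to combine patterns is to average their profiles. This loses a power of $\sigma$ in the exponent. In the range of the next proposition, $\exp(\sigma^{1/2+o(1)})$ patterns suffice by Theorem 2.

**Proposition 1.** *Let $1-a/2<\beta<1+a$, and let the message length be Poisson with mean $n$. With probability tending to $1$, some $\theta'\in\Theta\setminus\{W\}$ has an expected profile within $\ell^1$ distance $\exp(-\sigma^{2/3-o(1)})$ of that of $W$.*

The closest earlier results concern such averages. De, O'Donnell and Servedio [8] and Nazarov and Peres [9] determined the complexity of mean-based trace reconstruction, using estimates for polynomials on arcs due to Borwein and Erdélyi [10]. Krishnamurthy, Mazumdar, McGregor and Pal [11] applied this method to the exact recovery of Poisson and binomial mixtures with integer parameters. An expected profile is, after normalization, such a mixture.

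Higher-order statistics are known to do better for strings (Chase [12]), and to sharpen images in fluorescence microscopy (Schwartz and Oron [13]). What is new here is a converse for the whole law of the pattern, which in Theorem 1 matches the upper bound including its constant.

We do not determine that constant for $\alpha\ge1/2$. We also make no claim of computational efficiency: our estimator is maximum likelihood.

## 3. Proofs

The idea is the following. Regard $(\varphi_j)$ as a signal. In the expected profile, its component of frequency $\omega$ is damped by $e^{-\sigma^2\omega^2/2}$. In the joint statistics of $r$ symbols the damping is only $e^{-\sigma^2\omega^2/2r}$, while the noise grows by about $e^{r\Lambda/2}$. The best choice of $r$ gives an effective damping $e^{-h|\omega|}$, where $h=\sigma\sqrt\Lambda$. At accuracy $e^{-L}=T^{-1/2}$, each size should therefore yield
$$\frac1{2\pi}\int(L-h|\omega|)_+\,d\omega=\frac{L^2}{2\pi h}$$
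nats, out of the $\ln k$ that it carries. Section 3.2 shows that this much is available, and Section 3.3 shows that no more is.

Below, $c$ is large. The letters $C$ and $\kappa$ denote positive constants, which may depend on the fixed parameters and may change from line to line.

### 3.1. Preliminaries

We use Fristedt's representation of a random partition [14]. For $x>0$, let $Z_1,\dots,Z_d$ be independent with $\mathbb P(Z_j\ge m)=e^{-xjm}$ for $m\in\mathbb N$, and let $S=\sum_j jZ_j$. Given $S=c$, the vector $(Z_j)$ has the law of $(\varphi_j(W))$.

**Lemma 1.** *For some $x\in[D/(8c),\,4D/c]$ we have $\mathbb P(S=c)\ge c^{-6}$.*

*Proof.* We have $\mathbb ES=\sum_j j/(e^{xj}-1)\le\min(d/x,\,2/x^2)$. So $\mathbb P(S\le c)\ge3/4$ at $x=4D/c$. At $x=D/(8c)$, the terms with $j\le D$ have total mean at least $3c$ and total variance at most $D/x^2=o(c^2)$, so $\mathbb P(S\le c)\to0$. Choose $x$ in between with $\mathbb P(S\le c)=1/2$.

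Replace the $Z_j$ one at a time by independent copies. With probability $1/4$, the sum starts at or below $c$ and ends above $c$. With probability $1-o(1)$, no step exceeds $3(\ln c)/x$. Each intermediate sum has the law of $S$, so some integer $m\in[c-3(\ln c)/x,\,c]$ satisfies $\mathbb P(S=m)\ge1/(5d(c+1))$.

Finally, $\mathbb P(S=m)$ is proportional to $|\Theta_m^d|e^{-xm}$, and $|\Theta_m^d|$ is nondecreasing in $m$. Thus $\mathbb P(S=c)\ge c^{-3}\,\mathbb P(S=m)$. ∎

Fix this $x$. Every event is at most $c^6$ times as likely for $W$ as for $(Z_j)$. Note that $xj\le4/k$ for $j\le D$. Moreover,
$$\ln|\Theta|=xc-\sum_{j\le d}\ln(1-e^{-xj})+O(\ln c).$$
This is always at least $D/9$, and it equals $d\ln k+O(d)$ when $\alpha<1/2$.

Call $\theta$ *typical* if $j\varphi_j(\theta)\le(c/D)\ln^2c$ for all $j$. The probability that $W$ is not typical is at most $c^7e^{-(\ln^2c)/8}=o(1)$. All summands of a typical partition are at most $D\ln^2c$.

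**Coupling.** If two observations can be coupled so as to agree with probability $1-o(1)$, the corresponding conditional entropies of $W$ differ by $o(\ln|\Theta|)$. To see this, condition on the event of agreement.

**Poisson lengths.** Suppose that $|\beta-1|<a$. Then $\sigma$ and $D/\sigma$ exceed a positive power of $c$, and $n\ge\sqrt c$. We shall only need $\ln T\le c^{1/3}$, since additional patterns can be discarded.

Give the messages independent Poisson lengths of mean $qc$, where $q=(1\pm1/\ln c)\,n/c$. Except with probability $Te^{-n/(4\ln^2c)}=o(1)$, all lengths are at least $n$ for the plus sign, and at most $n$ for the minus sign. Patterns can be truncated, so it suffices to prove our results in the *Poisson model* for every $q\sim n/c$.

In that model the symbol counts $N_i$ are independent with laws $f_{\theta_i}$, where
$$f_z(y)=e^{-qz}\frac{(qz)^y}{y!}.$$
We observe the multiset of nonzero counts. Put $\sigma_z=\sqrt{z/q}$, so that $\sigma_D\sim\sigma$.

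**Distances.** If $P$ and $P'$ are the laws of one observation under $\theta$ and $\theta'$, let
$$\Delta=\Delta(\theta,\theta')=\Big(\sum(\sqrt P-\sqrt{P'})^2\Big)^{1/2}.$$
The laws of $T$ observations are within total variation distance $\sqrt T\,\Delta$. Under $\theta$, the likelihood of $\theta'$ reaches that of $\theta$ with probability at most $(1-\Delta^2/2)^T$. Since $|\Theta|\le2^c$, the maximum likelihood estimator $\hat\theta$ over any subset of $\Theta$ containing $\theta$ satisfies
$$\mathbb P_\theta\big(T\Delta(\theta,\hat\theta)^2\ge4c\big)\le e^{-c}.\tag{2}$$
This holds for fixed lengths too. Sections 3.2 to 3.4 take place in the Poisson model.

### 3.2. Separating Two Partitions

Let $\theta\ne\theta'$. Pad the shorter list with zeros so that both have the same length, and put $s_j=\varphi_j(\theta)-\varphi_j(\theta')$ for $j\ge0$. Then $\sum_j|s_j|\le2c$. Let $\mu\ge0$ be the least index with $s_\mu\ne0$.

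For $g:\mathbb N\to\mathbb C$, write $\hat g(j)=\sum_y f_j(y)g(y)$. The expected profile gives access to sums of $\hat g$ over the summands. The first step is to reach the powers of $\hat g$ as well.

**Lemma 2.** *Let $r\ge1$ be an integer with $\Delta e^{r/2}\le1/5$. Suppose that, for both padded lists, $|\hat g(\theta_i)|\le A$ for all $i$ and $\sum_i\mathbb E|g(N_i)|^2\le rA^2$. Then*
$$\Big|\sum_js_j\,\hat g(j)^r\Big|\le(20A)^r\Delta.$$

*Proof.* We may assume $A=1$. For complex $|t|\le1/2$, the product $X=\prod_i(1+tg(N_i))$ is the same function of the observation under both hypotheses. Its mean under $\theta$ is $\Pi(t)=\prod_i(1+t\hat g(\theta_i))\ne0$. By independence,
$$\frac{\mathbb E|X|^2}{|\Pi|^2}=\prod_i\Big(1+\frac{|t|^2\operatorname{Var}g(N_i)}{|1+t\hat g(\theta_i)|^2}\Big)\le e^r.$$
Define $\Pi'$ likewise. The Cauchy–Schwarz inequality gives $|\Pi-\Pi'|\le\Delta e^{r/2}(|\Pi|+|\Pi'|)$. Hence $|\Pi/\Pi'-1|\le\frac52\Delta e^{r/2}\le\frac12$, and $|\ln(\Pi/\Pi')|\le5\Delta e^{r/2}$ on the disc.

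The coefficient of $t^r$ in this logarithm is $\pm r^{-1}\sum_js_j\hat g(j)^r$. Cauchy's estimate and the inequality $5r(2\sqrt e)^r\le20^r$ finish the proof. ∎

Our test functions are built from $e_\zeta(y)=(1+\zeta/q)^y$. For $N\sim f_j$,
$$\mathbb E\,e_\zeta(N)=e^{\zeta j},\qquad \mathbb E\,e_\zeta(N)\overline{e_{\zeta'}(N)}=\exp\big((\zeta+\bar\zeta')j+\sigma_j^2\,\zeta\bar\zeta'\big).\tag{3}$$

**Lemma 3.** *If $\mu\le M$ and $qM\ge\ln c$, then $\ln(1/\Delta)\le C\big(\sigma_M^{1/2}\ln^{3/4}c+\ln c\big)$, with $C$ absolute.*

*Proof.* Put $r=\lceil\sigma_M^{1/2}\ln^{-1/4}c\rceil$. We may assume $\Delta e^{r/2}\le1/5$, as otherwise the claim is clear.

Let $\epsilon=r(\ln c)/M\le rq$ and $\omega_0=\sqrt{\epsilon rq}=r\sqrt{\ln c}/\sigma_M$. If $|\omega|\le\omega_0$ and $\zeta=(i\omega-\epsilon)/r$, then $|1+\zeta/q|\le1$. So Lemma 2 applies to $e_\zeta$ with $A=\sqrt c$. The polynomial $G(z)=\sum_{j\ge0}s_{\mu+j}z^j$ therefore satisfies
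$$|G(e^{i\omega-\epsilon})|\le e^{\epsilon M}(20\sqrt c)^r\Delta\le c^{2r}\Delta\qquad(|\omega|\le\omega_0).$$
Also $|G(0)|\ge1$, and $|G|\le2c$ on the unit disc. Jensen's inequality on the circle of radius $e^{-\epsilon}$ gives
$$0\le\ln(2c)+\min(1,\omega_0/\pi)\ln(c^{2r}\Delta),$$
which implies the claim. ∎

To obtain the exact constant, we localize the test function near $\mu$.

**Lemma 4.** *Assume the hypotheses of Theorem 1, and let $L\sim\tau L^*/2$. Uniformly over typical $\theta\ne\theta'$ with $\Delta\le e^{-L}$, we have $\mu\ge\kappa d$ and*
$$\ln|s_\mu|\le\big(1-\tau^2\sqrt{d/\mu}+o(1)\big)\ln k.$$

*Proof.* Both $\ln k$ and $\Lambda$ are of order $\ln c$, so $L$ is of order $\sigma^{1/2}\ln^{3/4}c$. Lemma 3, with $M$ a small multiple of $d$, gives $\mu\ge\kappa d$. In particular $s_0=0$, and there is no padding.

Put $h=\sigma_\mu\sqrt\Lambda$ and $\eta_0=\sigma^{-3/2}\ln^{-2}c$. For $|\omega|\le L/h$, let
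$$r=\Big\lceil\frac{\sqrt\sigma}{\ln c}+\frac{h|\omega|}\Lambda\Big\rceil,\qquad\eta=\eta_0/r.$$
Uniformly in $\omega$,
$$r=\sigma^{1/2}c^{o(1)},\qquad r\Lambda\le h|\omega|+o(L),\qquad \sigma_\mu^2\omega^2/r^2\le\Lambda,\qquad c^{-o(1)}\le\sigma^2\eta=o(1).$$

Let $t$ be a centered Gaussian variable of variance $\eta$, and set $g(y)=\mathbb E_t\big[e^{-it\mu}e_{i(\omega/r+t)}(y)\big]$. By (3),
$$\hat g(j)^r=e^{i\omega j}e^{-\eta_0(j-\mu)^2/2}.$$
For the second moment, take an independent copy $t'$ and integrate (3) over the independent variables $(t+t')/2$ and $(t-t')/2$. The integrals converge absolutely because $\sigma_j^2\eta<1$. For $N\sim f_j$ we get
$$\mathbb E|g(N)|^2=\frac1{\sqrt{1-\sigma_j^4\eta^2}}\exp\Big(\frac{\sigma_j^2\omega^2/r^2}{1-\sigma_j^2\eta}-\frac{\eta(j-\mu)^2}{1+\sigma_j^2\eta}\Big).$$

The first term in the exponent is at most $(1+o(1))\Lambda j/\mu=O(\ln c)$. If $|j-\mu|>\mu/\ln c$, the subtracted term exceeds a positive power of $c$, so these summands contribute $o(1)$ in total. The remaining sizes have multiplicity $O(k\ln^2c)$. Summing the Gaussian factor over them gives
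$$\sum_i\mathbb E|g(N_i)|^2\le k\sigma e^\Lambda c^{o(1)}=r\,e^{(2+o(1))\Lambda}.$$
Since $r=o(L)$, Lemma 2 applies with $A=e^{(1+o(1))\Lambda}$.

Let $G(z)=\sum_{j\ge0}s_{\mu+j}e^{-\eta_0j^2/2}z^j$. We have shown that $|G(e^{i\omega})|\le e^{h|\omega|-L'}$ for $|\omega|\le L/h$, where $L'\le L$ and $L'\sim L$. Let $U$ be the harmonic extension of $(L'-h|\omega|)_+$ to the unit disc. Then $\ln|G|\le\ln(2c)-U$ throughout the disc, and $U(0)=L'^2/(2\pi h)$.

Now average $\ln|G|$ over the circle $|z|=1-1/\ln c$. On the arc $|\arg z|\le1/\sqrt{\ln c}$, use the bound just obtained. Since $L/h\le c^{-\kappa}$, the Poisson kernel shows that this arc carries a fraction $1-o(1)$ of the integral of $U$. Off the arc, use $|G|\le Ck\ln^3c$, which holds because the coefficients are $O(k\ln^2c)$. It follows that
$$\ln|s_\mu|=\ln|G(0)|\le(1+o(1))\ln k-(1-o(1))\frac{L^2}{2\pi h}.$$
Finally, $L^2/(2\pi h)\sim\tau^2\sqrt{d/\mu}\,\ln k$. ∎

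### 3.3. Making Two Partitions Indistinguishable

We now show that the summands common to two partitions conceal their differences. As in the "privacy blanket" method of [15], we extract identically distributed points from the common counts. Here these points form a chain that links neighboring ranges of counts.

Fix $\delta>0$ and a size $\mu$ with $\sigma_\mu\le c^{-\delta}\mu$. Let $J=2\lceil\ln^3c\rceil$ and $z_l=\mu+(l-J/2)\sigma_\mu$. Divide $\mathbb N$ into the *cells*
$$Y_0=[0,qz_1),\qquad Y_l=[qz_l,qz_{l+1})\ \ (0<l<J),\qquad Y_J=[qz_J,\infty).$$
Let $v_l$ be $f_{z_l}$ conditioned on $Y_l$. By the central limit theorem, $f_{z_l}(Y_l)\ge1/4$. Define disjoint *blocks* of sizes by $B_0=[z_{-1},z_0)$ and $B_l=[z_{l+1},z_{l+2})$ for $0<l<J$. Then
$$f_z\le Cv_l\ \text{ on }Y_l\quad(z_0\le z\le z_J),\qquad\qquad f_j\ge\kappa(v_l+v_{l+1})\quad(j\in B_l).\tag{4}$$

Indeed, $\ln(f_z(y)/f_{z'}(y))=\int_{z'}^z(y/t-q)\,dt$ is bounded when $z$, $z'$ and $y/q$ are asymptotic to $\mu$ and within $3\sigma_\mu$ of one another. The first bound follows because $z\mapsto f_z(y)$ is unimodal with mode $y/q$. The second follows because the ratio is monotone in $y$, which handles the two extreme cells.

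We multiply complex measures on finite multisets by taking the image of the product measure under union. A summable function on $\mathbb N$ is regarded as a measure on one-point multisets. Thus the multiset of all counts, zeros included, has law $\prod_if_{\theta_i}$. Put
$$v=v_0,\qquad\nu=\prod_{l=0}^{J-1}\frac{v_l+v_{l+1}}2,\qquad|g|_*=\max_l\,\sup_{y\in Y_l}\frac{|g(y)|}{v_l(y)}.$$

**Lemma 5.** *If $\sum_yg(y)=0$ and $m\ge8J$, then $g\nu^m$ is the sum of a measure with density $\chi$ relative to $v\nu^m$ and a remainder $e$, where*
$$\|\chi\|_{L^2(v\nu^m)}\le\frac{CJ^2|g|_*}{\sqrt m},\qquad\|e\|_1\le CJ^2|g|_*\,e^{-m/(32J^2)}.$$

*Proof.* Let $Q_l=v_l\nu^m$. For $0\le j<J$, let $X_j$ be the number of points in cells of index greater than $j$, minus $m(J-1-j)$. These variables determine the numbers of points in all cells. Under $Q_l$ they are independent, and $X_j$ has law $\operatorname{Bin}(m,\frac12)+\mathbf 1_{j<l}$. Given the $X_j$, the points in each cell $Y_i$ are independent with law $v_i$.

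Write $g=\sum_l(g(Y_l)v_l+g_l)$, where $g_l$ is supported on $Y_l$ and has mass zero. Then $|g(Y_l)|\le|g|_*$ and $|g_l|_*\le2|g|_*$. Since $g$ has mass zero,
$$g\nu^m=\sum_lg(Y_l)(Q_l-Q_0)+\sum_lg_l\nu^m.$$
The density of $g_l\nu^m$ relative to $Q_l$ is the average of $g_l/v_l$ over the points in $Y_l$.

Let $\mathcal E$ be the event that $|X_j-m/2|\le m/(4J)$ for all $j$. By Hoeffding's inequality, $Q_l(\mathcal E^c)\le2Je^{-m/(32J^2)}$. We take $e$ to be the restriction of $g\nu^m$ to $\mathcal E^c$.

On $\mathcal E$, every cell has at least $m/4$ points. So the averages above have conditional second moment at most $16|g|_*^2/m$. Also, on $\mathcal E$,
$$\frac{dQ_l}{dQ_0}=\prod_{j<l}\frac{X_j}{m+1-X_j}=1+O\Big(\sum_j\frac{|X_j-m/2|+1}m\Big).$$
This ratio is bounded, and its difference from $1$ has $L^2(Q_0)$ norm $O(J/\sqrt m)$ on $\mathcal E$. Summing over $l$ proves the lemma. ∎

**Lemma 6.** *Let $L\ge c^\delta$ and $p$ be integers with $\max(p,L^2)\le c^{-\delta}\rho$. Suppose that $\theta$ and $\theta'$ arise by adding the summands $\theta_1,\dots,\theta_p$, respectively $\theta'_1,\dots,\theta'_p$, to a common list with at least $\rho$ summands in every block. Let $\Omega\subset\mathbb C$ be an open set that contains these $2p$ numbers, and on which*
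$$z_0<|z|<z_J,\qquad e^{2q(|z|-\operatorname{Re}z)}\le c^{-\delta}\rho/L.\tag{5}$$
*Suppose that every holomorphic function $F$ on $\Omega$ satisfies*
$$\Big|\sum_{i\le p}\big(F(\theta_i)-F(\theta'_i)\big)\Big|\le e^{-L}\sup_\Omega|F|.\tag{6}$$
*Then $\Delta(\theta,\theta')\le Ce^{-L}$.*

*Proof.* **Step 1: the common summands.** By (4), each count from block $B_l$ can be generated so that, with probability $\kappa$, it is a draw from $(v_l+v_{l+1})/2$. Use half of the summands in $B_0$ to produce draws from $v$ instead. Except with probability $(J+1)e^{-\kappa\rho}\le e^{-2L}$, we obtain at least $\rho'$ draws of each kind, for a fixed integer $\rho'\ge\kappa\rho$.

Let $K=\lfloor c^{-\delta}\rho\rfloor\le\rho'$, $\Pi=\prod_{i\le p}f_{\theta_i}$ and $\Pi'=\prod_{i\le p}f_{\theta'_i}$. By convexity of $\Delta^2$ and data processing, it suffices to bound the distance between
$$Q=\Pi\,v^K\nu^{\rho'}\qquad\text{and}\qquad Q'=\Pi'\,v^K\nu^{\rho'}.$$

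**Step 2: two norms.** For a measure $X$ on $r$-point multisets, let $[X]$ be the infimum of $\sum|g_1|_*\cdots|g_r|_*$ over finite representations $X=\sum g_1\cdots g_r$ in which every factor has mass zero. This norm is submultiplicative.

For a probability measure $P$, let
$$\|X\|_P=\inf\big\{\|\chi\|_{L^2(P)}+e^L\|e\|_1:\ dX=\chi\,dP+de\big\}.$$
Then $\|P\|_P\le1$ and $\|XX'\|_{PP'}\le\|X\|_P\|X'\|_{P'}$. Indeed, the product of the two absolutely continuous parts has as density a conditional expectation of $\chi\chi'$. The three other terms are bounded using $\|\chi\|_{L^1}\le\|\chi\|_{L^2}$.

Set $g_z=f_z-v$, which has mass zero for every complex $z$. We have $|f_z(y)|=e^{q(|z|-\operatorname{Re}z)}f_{|z|}(y)$. So (4) and (5) give a constant $C_0\ge1$ such that $|g_z|_*\le C_0$ at the $2p$ summands, and
$$|g_z|_*\le\xi:=C_0(c^{-\delta}\rho/L)^{1/2}\qquad(z\in\Omega).$$

Apply Lemma 5 to each factor of a product $g_1\cdots g_r$. With $m=\lfloor\rho'/L\rfloor\ge\kappa c^\delta L$, each factor satisfies $\|g\nu^m\|_{v\nu^m}\le CJ^2|g|_*/\sqrt m\le|g|_*/(2\xi)$. Hence
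$$\|\Pi\,v^{K-r}X\nu^{\rho'}\|_Q\le(2\xi)^{-r}[X]\qquad(r\le L).\tag{7}$$
With $m=\lfloor\rho'/K\rfloor\ge\kappa c^\delta$, we obtain in the same way
$$\|X\nu^{\rho'}\|_1\le c^{-\delta r/3}[X]\qquad(r\le K).\tag{8}$$

**Step 3: expansion of a ratio.** Define measures $E_r$ and $S_r$ by the formal series
$$\sum_{r\ge0}E_rt^r=\prod_{i\le p}\frac{1+tg_{\theta'_i}}{1+tg_{\theta_i}}=\exp\Big(\sum_{r\ge1}\frac{(-1)^{r-1}}rS_rt^r\Big),\qquad S_r=\sum_{i\le p}\big(g_{\theta'_i}^r-g_{\theta_i}^r\big).$$
The map $z\mapsto g_z$ is bounded and coordinatewise holomorphic on $\Omega$, hence holomorphic for $|\cdot|_*$. Apply (6) to linear functionals of $g_z^r$. The Hahn–Banach theorem gives $[S_r]\le e^{-L}\xi^r$. Comparing coefficients with those of $(1-\xi t)^{-\exp(-L)}$, we find
$$[E_r]\le e^{-L}\xi^r\qquad(r\ge1).\tag{9}$$

We also have $[S_r]\le2pC_0^r$. Use this bound for $r>3\ln c$, and the previous one for smaller $r$. Since $L\ge c^\delta$, we get $\sum_r[S_r](2C_0)^{-r}\le1$. Therefore
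$$[E_r]\le3(2C_0)^r.\tag{10}$$

**Step 4: truncation.** Let $E_r^{(i)}$ be the coefficients of the product of the first $i$ ratios, and let $U_i=\sum_{r\le K}v^{K-r}E_r^{(i)}$. Comparison with $(1-C_0t)^{-2p}$ gives $[E_K^{(i)}]\le(8C_0)^K$. The definitions also give
$$f_{\theta_i}U_i-f_{\theta'_i}U_{i-1}=g_{\theta_i}E_K^{(i)}-g_{\theta'_i}E_K^{(i-1)}.$$
Multiply this identity by $\nu^{\rho'}\prod_{j<i}f_{\theta_j}\prod_{i<j\le p}f_{\theta'_j}$ and sum over $i$. The left side telescopes to $\Pi U_p\nu^{\rho'}-Q'$. By (8), the right side has $\ell^1$ norm at most $4p(8C_0c^{-\delta/3})^K\le e^{-2L}$. Up to an error of this size,
$$Q'-Q=\sum_{r=1}^K\Pi\,v^{K-r}E_r\nu^{\rho'}.$$

By (7) and (9), the terms with $r\le L$ have total $\|\cdot\|_Q$ norm at most $e^{-L}$. By (8) and (10), the others have total $\ell^1$ norm at most $e^{-2L}$. Thus $d(Q'-Q)=\chi\,dQ+de$, with $\|\chi\|_{L^2(Q)}\le Ce^{-L}$ and $\|e\|_1\le Ce^{-2L}$.

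At each multiset, according to whether $|\chi|Q$ or $|e|$ is larger,
$$(\sqrt{Q'}-\sqrt Q)^2\le\frac{(Q'-Q)^2}{Q'+Q}\le4|\chi|^2Q+2|e|.$$
Summing completes the proof. ∎

It remains to find many pairs that satisfy (6). The next lemma is an entropy estimate for analytic functions in the manner of Kolmogorov and Tikhomirov [16]. The change of variable is that of [17].

**Lemma 7.** *Let $I\subset[1,c]$ be the set of integers within distance $w$ of an integer $\mu$. Let $1\le h=o(w)$, $c^\delta\le L\le c$, and*
$$\Omega=\{z:\ |\operatorname{Re}z-\mu|<(1+\delta)w,\ |\operatorname{Im}z|<h\}.$$
*One can assign a* signature *to every list of elements of $I$ with sum at most $c$, so that two lists with equal signatures have the same length and sum and satisfy (6). The number of signatures is at most*
$$\exp\Big((1+\delta+o(1))\,|I|\,\frac{L^2}{2\pi h}\Big).$$

*Proof.* Let $w'=(1+\delta)w$, $t=\pi h/(2w')$ and $\lambda=\sin(\pi w/(2w'))<1$. The function $\phi(z)=\sin(\pi(z-\mu)/(2w'))$ maps $\Omega$ conformally onto the open ellipse with semiaxes $\cosh t$ and $\sinh t$, with its real points of modulus at least $1$ removed. Since $t\to0$, this image contains the same ellipse scaled by $\lambda$.

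Let $\mathrm{Ch}_r$ be the Chebyshev polynomial of degree $r$. By Bernstein's estimate for Chebyshev coefficients, every holomorphic $F$ with $|F|\le1$ on $\Omega$ has an expansion
$$F(j)=\sum_{r\ge0}F_r\,\mathrm{Ch}_r(\phi(j)/\lambda)\quad(j\in I),\qquad|F_r|\le2e^{-rt}.$$

For a list $(\theta_i)$, put $M_r=\sum_i\mathrm{Ch}_r(\phi(\theta_i)/\lambda)\in[-c,c]$. Let $L'=L+3\ln c$. The signature consists of the length, the sum, and the integers $\lfloor e^{L'-rt}M_r\rfloor$ for $r\le L'/t$. For equal signatures, the left side of (6) is at most
$$e^{-L'}\Big(\frac{2L'}t+2+\frac{4c}{1-e^{-t}}\Big)\le e^{-L}.$$
The logarithm of the number of signatures is at most
$$2\ln(c+1)+\sum_{r\le L'/t}\big(L'-rt+\ln(4c)\big)\sim\frac{L^2}{2t}.$$
As $|I|\sim2w$, this is the stated bound. ∎

### 3.4. Proof of Theorem 1

The estimate of $\ln|\Theta|$ was obtained in Section 3.1. Note that
$$\int_0^1\Big(1-\frac{\tau^2}{\sqrt y}\Big)_+dy=(1-\tau^2)_+^2 .$$
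Since $R=\ln|\Theta|-H(W\mid\boldsymbol\Psi)$, part (a) amounts to showing that $H(W\mid\boldsymbol\Psi)/(d\ln k)$ tends to this integral.

**What can be recovered.** Let $\hat\theta$ maximize the likelihood over typical partitions. Let $\mathcal L$ be the set of typical $\theta$ with $T\Delta(\theta,\hat\theta)^2<4c$. By (2), $W\in\mathcal L$ with probability $1-o(1)$.

Any two members of $\mathcal L$ are within distance $4\sqrt{c/T}$, so Lemma 4 applies to them. If they agree at all sizes below $j$, their multiplicities at $j$ differ by at most
$$k^{1-\tau^2\sqrt{d/j}+o(1)}.$$
For $j\le ud$ with $u<\tau^4$, this is less than $1$. This proves the positive half of (b).

Counting the members of $\mathcal L$ one size at a time gives
$$\ln|\mathcal L|\le\sum_{j\le d}\ln\big(1+k^{1-\tau^2\sqrt{d/j}+o(1)}\big)=\big((1-\tau^2)_+^2+o(1)\big)\,d\ln k.$$
By Fano's inequality for lists, $H(W\mid\boldsymbol\Psi)$ obeys the same bound. This settles the case $\tau\ge1$.

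**What remains hidden.** Let $\tau^4<u_1<u_2<1$, and let $\delta>0$ be small. Set
$$L=\lceil\tfrac12\ln T+2\ln c\rceil,\qquad w=\lceil\sigma\ln^2c\rceil,\qquad b=\lceil kc^{-2\delta}\rceil.$$
Cut $[u_1d,u_2d]$ into consecutive windows of $2w+1$ integers, discarding the remainder. For the window with center $\mu$, use Lemma 7 with $h=\sigma_\mu\sqrt{\Lambda-2\delta\ln c}$.

For each size $j$ in a window, set aside $\varphi_j(\theta)\bmod b$ summands of that size. Call these the *residue* of $\theta$, and call the other summands its *core*. Put two partitions in the same *class* if they have the same core and their residues have the same signature in every window. Signatures fix the sum, so the size of a class is exactly the number of residues with its signatures.

*The classes are large.* We have $\mathbb P(Z_j\equiv m\bmod b)\le e^{4b/k}/b$ for every $m$. By Lemma 1, each possible residue of $W$ has probability at most
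$$\exp\big(-(u_2-u_1-O(\delta))\,d\ln k\big).$$
In each window, $L^2/(2\pi h)=(1+O(\delta))\,\tau^2\sqrt{d/\mu}\,\ln k$. By Lemma 7, the number of joint signatures is at most
$$\exp\Big(\Big(\int_{u_1}^{u_2}\frac{\tau^2}{\sqrt y}\,dy+O(\delta)\Big)d\ln k\Big).$$
The probability that the class of $W$ has fewer than $N$ elements is at most $N$ times the product of these two bounds. Hence, with probability $1-o(1)$,
$$\ln|\text{class of }W|\ge\Big(\int_{u_1}^{u_2}\Big(1-\frac{\tau^2}{\sqrt y}\Big)dy-O(\delta)\Big)d\ln k.\tag{11}$$

*The members of a class are indistinguishable.* The blocks attached to the window centers lie in $[1,D]$ and have length of order $\sigma$. For $j\le D$, we have $\mathbb P(Z_j\ge k+b)\ge e^{-16}$, because $b\le2k$. By Chernoff's bound and Lemma 1, with probability $1-o(1)$ the core of $W$ has at least $\rho=\kappa k\sigma$ summands in every one of these blocks.

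For such a core, Lemma 6 applies in each window. Indeed, $b(2w+1)$ and $L^2$ are at most $c^{-\delta}\rho$. Condition (5) holds because $w=o(J\sigma_\mu)$, $\ln(\rho/L)=\Lambda+o(\ln c)$, and on $\Omega$
$$2q(|z|-\operatorname{Re}z)\le\frac{qh^2}{\operatorname{Re}z}=(1+o(1))(\Lambda-2\delta\ln c).$$
Changing the residue one window at a time shows that any two members of the class satisfy $\Delta\le Cd\,e^{-L}$. Thus $T\Delta^2\to0$.

Consequently, $\boldsymbol\Psi$ can be coupled, with probability $1-o(1)$, to an observation that is independent of $W$ given its class. Since $W$ is uniform on its class, $H(W\mid\boldsymbol\Psi)$ is at least the right side of (11), up to $o(d\ln k)$. Letting $\delta\to0$, and then $u_1\to\tau^4$ and $u_2\to1$, proves (a).

If $u>\tau^4$, choose $u_2<u$ and $\delta$ small enough that the right side of (11) tends to infinity. Distinct members of a class differ at some size below $ud$. So every estimator of $(\varphi_j(W))_{j\le ud}$ is correct with probability $o(1)$. This completes (b). ∎

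### 3.5. Proof of Theorem 2 and Proposition 1

**Part (a).** The probability of a pattern of length $n$ is a symmetric function of degree $n$ in the $\theta_i/c$. It is therefore determined by the power sums $\sum_i\theta_i^r$ with $r\le n$. These take at most $c^{n^2}$ joint values. Whatever $T$ is, the probability of recovering $W$ is at most $c^{n^2}/|\Theta|\le c^{n^2}e^{-D/9}\to0$.

**Sufficiency in (b).** Let $M=D\ln^2c$. By (2), it is enough to show that $\ln(1/\Delta)\le c^{\gamma+o(1)}$ for all typical $\theta\ne\theta'$. If $\beta>1-a$, this is Lemma 3.

If $a/2<\beta\le1-a$, we work with fixed lengths and use the classical Chebyshev argument (compare [18]). Let $\mu\le M$ be the *largest* size with $s_\mu\ne0$. Since the partitions have equal sums, $\mu\ge2$. For $r=\lceil\sqrt M\ln^2c\rceil$,
$$\Big|\sum_jjs_j\,\mathrm{Ch}_r\Big(\frac j{\mu-1}\Big)\Big|\ge\frac12\big(1+\sqrt{2/M}\big)^r-2c>0.$$
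So the partitions have different power sums of some order $m\le r+1\le n$. The probabilities that the first $m$ letters coincide then differ by at least $c^{-m}$. Hence $\ln(1/\Delta)\le(r+1)\ln c=c^{a/2+o(1)}$.

**Necessity in (b).** First let $|\beta-1|<a$. For small $\delta$, repeat the construction of classes with a single window centered at $\mu=\lfloor D/2\rfloor$, and with
$$b=2,\qquad w=\lceil\sigma c^{-2\delta}\rceil,\qquad h=w/\ln c,\qquad L=\lceil\sqrt w/\ln c\rceil.$$
Each residue has probability at most $c^6(1+e^{-4})^{-2w}$. There are only $e^{o(w)}$ signatures, because $L^2/h\to0$. So the size of the class of $W$ tends to infinity in probability.

As before, with probability $1-o(1)$ the core has at least $\rho=\kappa k\sigma$ summands in each block. We have $\max(2w+1,L^2)\le c^{-\delta}\rho$. Condition (5) holds because $w=o(\sigma_\mu)$ and $qh^2/\mu\to0$. Lemma 6 gives $\Delta\le Ce^{-L}$ within the class. Hence recovery fails when
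$$\ln T\le L=c^{(1+a-\beta)/4-\delta+o(1)}.$$
Taking $\delta<\varepsilon$ proves the claim.

For $\beta\le1-a$, apply this result with an exponent slightly larger than $1-a$, and truncate the patterns. ∎

**Proposition 1.** Use a single window with the same center, $b=2$, and
$$L=\lceil\sigma^{2/3}/\ln c\rceil,\qquad h=\sigma_\mu\sqrt L,\qquad w=\lceil h\ln c\rceil.$$
The assumption $\beta>1-a/2$ gives $w=o(D)$. Again $L^2/h\to0$, so with probability $1-o(1)$ the class of $W$ contains another partition $\theta'$.

For any choice of signs, the function $F(z)=\sum_{y\ge1}\pm f_z(y)$ is holomorphic, and on $\Omega$ it satisfies
$$|F(z)|\le e^{q(|z|-\operatorname{Re}z)}\le e^{(1/2+o(1))L}.$$
By (6), the expected profiles of $W$ and $\theta'$ are within $\ell^1$ distance $e^{-L/3}$. ∎
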